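# The Reference Core: What Reinforcement Learners with Slowly Adjusting, Socially Formed Aspirations Can Sustain

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Diermeier and Ting (2002) showed that deterministic models of aspiration-based learning can stabilize any outcome, and proposed two remedies: noise and social comparison. We ask what the repaired theory rules out when the learning rule is unknown. We allow any finite game, fixed or payoff-dependent reference groups, and all finite-grid reinforcement rules with inertia under which disappointment can leave a player undecided among all her actions. Aspirations adjust slowly relative to behavior, and payoffs receive small shocks. We show that some such rules sustain a distribution of outcomes as a steady, long-lasting pattern of play if and only if it lies in the *reference core*. That is, it must carry out a maximal plan by which a coalition, possibly empty, guarantees its members more than they aspire to. Without comparisons this is the α-core with pure blocking actions. Every other aspiration map lets a Pareto-dominated outcome persist in some game, and in sufficiently unequal societies the two remedies cancel: every pure outcome is again sustainable. Among equals they can reinforce each other. In a linear public goods game with fixed reference groups, the reference core consists of universal contribution alone if and only if every comparison weight is below the marginal per capita return. In that case long-run play approaches this outcome, under every rule in the class and from every initial state, as first the speed of adjustment and then the noise vanish.

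## 1 Introduction

Many agent-based models in sociology and political science assume that people repeat what satisfied them and drop what did not (e.g., Macy 1991, Macy and Flache 2002). An analyst rarely observes either the standard of satisfaction or the rule of adjustment. It therefore matters whether the theory forbids anything when both are left open.

Bendor, Diermeier and Ting (2002; hereafter BDT) showed that its deterministic versions forbid no stable outcome, and they offered two repairs. With noise, each fully specified model has a unique limiting distribution. With a nondecomposable network of social comparisons, all players get the same payoff at any pure rest point.¹

These results leave the predictions of the theory undetermined. Uniqueness for each rule is compatible with different rules predicting entirely different things. The equal-payoff result says nothing about how people play when no outcome has equal payoffs, which is the usual case in asymmetric games. BDT also did not examine how the two repairs interact, and they left endogenous reference groups for later work.

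For patient rational players, the folk theorem describes what can be sustained. This paper gives a counterpart for reinforcement learners whose aspirations move slowly and who can become undecided when disappointed. Theorem 1 describes how all such learners behave when payoffs are noisy. Theorem 2, the main result, gives a necessary and sufficient condition for a distribution of outcomes to be sustainable by some of them. The condition can be checked from the payoff table and the reference structure. Theorem 3 identifies collective action problems in which the whole class makes a single prediction.

Earlier work on slow aspirations concentrates on two players or on particular rules. Karandikar et al. (1998) and Cho and Matsui (2005) study 2×2 games. Arieli and Babichenko (2012) obtain efficiency for one procedure in generic two-player games. Chasparis, Arapostathis and Shamma (2013), Marden, Young and Pao (2014) and Chasparis (2025) analyze specific rules with many players. Dixon (2000) obtains collusion when firms aspire to economy-wide average profits, and Nax (2019) connects aspirations to the core of a cooperative game, where coalitions form explicitly.

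Two papers are closest to ours. Bendor, Mookherjee and Ray (2001) characterize pure steady states for a class of reinforcement rules with two players and individual aspirations. Bendor, Diermeier and Ting (2016) show that upward comparisons force equal payoffs in stable outcomes, whereas less ambitious comparisons permit exploitation. Our characterization covers any number of players, mixed and correlated play, and arbitrary continuous reference structures.

¹ For the ensuing debate see Bendor, Diermeier and Ting (2007) and Macy and Flache (2007). Haile, Hortaçsu and Kosenok (2008) ask a parallel question about the content of quantal response equilibrium.

## 2 The Predictive Content of Slow Adaptation: The "Reference Core"

There are $n$ players. Player $i$ has a finite set $X_i$ of at least two actions. An *outcome* is a profile $x\in X=\prod_i X_i$, and $u_i(x)$ is $i$'s mean payoff. For a distribution $\mu$ on $X$, let $u(\mu)$ be the vector of expected payoffs.

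**Payoffs.** In period $t$ the players receive $\pi_t=u(x_t)+\xi_t$. The shock vectors $\xi_t$ are i.i.d., with mean zero and finite support, and each is independent of past play and current actions. Let $-s_i$ be $i$'s worst shock. Her payoff is noisy if $s_i>0$ and deterministic if $s_i=0$.

**Aspirations.** Aspirations depend on a moving average of everyone's payoffs:

$$v_{t+1}=(1-\delta)v_t+\delta\pi_t,\qquad a_t=\Phi(v_t).\tag{1}$$

Here $\delta\in(0,1)$ is the speed of adjustment, $v_0$ lies in a fixed box containing all possible payoffs, and the *reference map* $\Phi:\mathbb R^n\to\mathbb R^n$ is any continuous function.

A constant $\Phi$ gives exogenous aspirations, and $\Phi(v)=v$ gives individual ones. If $\Phi(v)=Wv$ for a stochastic matrix $W=(w_{ij})$, we have BDT's reference groups with a common speed.² Weights $w_{ij}(v)$ that depend on $v$ make the groups endogenous, as when people attend to those whose fortunes resemble their own.

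**Reinforcement.** Player $i$ has a propensity vector $p_{i,t}$, which is a distribution on $X_i$. It belongs to a finite grid that includes the pure actions. Actions are drawn independently from these vectors. The players then revise independently. A player's revision may depend on her own propensities and on the public history, meaning the date and all actions, payoffs and aspirations so far.

Player $i$ is *dissatisfied* in period $t$ if $\pi_{i,t}<a_{i,t}$. In the following axioms, $k$ is the action she has just used and $\kappa>0$ is a constant. Neither $\kappa$ nor the grids vary with $\delta$.

**Axiom 1** *(inertia): With probability at least $\kappa$, $p_{i,t+1}=p_{i,t}$.*

**Axiom 2** *(success): If $\pi_{i,t}\ge a_{i,t}$, then $p_{i,t+1}(k)\ge p_{i,t}(k)$. If $\pi_{i,t}>a_{i,t}$ and $p_{i,t}(k)<1$, the increase is strict with probability at least $\kappa$.*

**Axiom 3** *(disappointment): If $\pi_{i,t}<a_{i,t}$, then $p_{i,t+1}(k)\le p_{i,t}(k)$, strictly with probability at least $\kappa$. Also, $p_{i,t+1}$ is totally mixed with probability at least $\kappa$.*

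These axioms follow BDT's inertia assumption and their A4–A6, with one strengthening. BDT require that each alternative can regain positive weight. The last clause of Axiom 3 requires that all actions can have positive weight at once. On a grid of pure and totally mixed vectors, it says only that a disappointed player who was sure of her action sometimes becomes unsure, as in Bush and Mosteller (1955). It excludes agents who are never undecided.

**Plans.** A *plan* $b$ names a set of players, its *members*, and assigns an action to each. The set may be empty. An outcome *carries out* $b$ if the members use their assigned actions, and a distribution carries out $b$ if every outcome in its support does. A *proper extension* of $b$ adds members and keeps the existing assignments. A member's *guarantee* is

$$g_i(b)=\min\{u_i(x): x\text{ carries out }b\}.$$

Extending a plan never lowers a member's guarantee.

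A plan *secures* a vector $a$ if $g_i(b)>a_i$ for every member. The empty plan secures every vector. A plan is *maximal for* $a$ if it secures $a$ and no proper extension does.

The players need not know the game and cannot make agreements. Nevertheless, they almost always act as though they had adopted a nearly maximal plan.

**Theorem 1** *Suppose every $s_i>0$. Fix any rules satisfying Axioms 1–3, any $T\ge1$ and any $\varepsilon>0$. If $\delta$ is small enough and $\delta H$ is large enough then, whatever the initial state, at an expected fraction at least $1-\varepsilon$ of the dates $t<H$ there is a plan $b$, possibly empty, such that:*

1. *$b$ is carried out in each of the periods $t,\dots,t+T-1$;*
2. *every member has $g_i(b)>a_{i,t}+s_i-\varepsilon$;*
3. *every proper extension $b'$ has a new member with $g_i(b')<a_{i,t}+s_i+\varepsilon$.*

(All proofs are in the appendix.)

The mechanism is a coalitional form of what Macy (1991) calls stochastic collusion. Players who are never dissatisfied settle on fixed actions. The others are occasionally all undecided at the same time, so they eventually try every combination of their actions. If some of them hit on a combination that satisfies them whatever the rest do, they stay there. This continues until no further group can settle.

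To measure empirical content we must say what an observer sees. Let $f_{t,T}$ be the frequency distribution of outcomes in periods $t,\dots,t+T-1$. Call a sequence of speeds $\delta$, horizons $H$ and initial states *slow* if $\delta\to0$ and $\delta H\to\infty$. The second requirement gives aspirations ample time to adjust.

**Definition 1** *A distribution $\mu$ is **sustainable** if for every $\varepsilon>0$ there are rules satisfying Axioms 1–3, a sample length $T$, and a slow sequence along which*

$$\frac1H\sum_{t<H}E\,\|f_{t,T}-\mu\|_1\le\varepsilon .$$

Thus a typical sample must look like $\mu$. Because $T$ is fixed before $\delta$ shrinks, the pattern must be steady. An average over the different stages of a very long cycle does not qualify.

**Definition 2** *The **reference core** is the set of distributions $\mu$ that carry out some plan that is maximal for $\Phi(u(\mu))$.*

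A distribution can qualify in two ways. It may generate aspirations that no coalition can secure, so that the empty plan is maximal. Or it may contain an entrenched group, whose fixed actions secure its own aspirations and leave no coalition of outsiders able to secure theirs.

**Theorem 2** *Fix a finite game, a continuous reference map and a distribution $\mu$. Let $a^*=\Phi(u(\mu))$.*

1. ***Small noise**: There is $\bar s>0$, depending only on the game and $a^*$, such that whenever $0<s_i<\bar s$ for all $i$, the distribution $\mu$ is sustainable if and only if it lies in the reference core.*
2. ***Any noise, or none**: Suppose there are no ties, meaning that $a_i^*+s_i\ne u_i(x)$ for all $i$ and $x$. Then $\mu$ is sustainable if and only if it carries out a plan that is maximal for $a^*+s$.*

*In both cases the sustaining rules can be chosen to work for all small $\delta$ and all $H\le e^{\nu/\delta}$, where $\nu>0$ may depend on $\varepsilon$. They use only a player's own propensities, action and feedback, together with a periodic calendar. No calendar is needed if $\mu$ is a product distribution.*

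The shape of the shock distribution, the amount of inertia and the size of the learning steps do not appear in this condition. The "only if" half is a prediction shared by every model in the class. The "if" half says that the axioms imply no further restriction on steady frequencies.

The theorem also makes precise BDT's suggestion that their two remedies share a mechanism. By part 2, the reference core is the answer even without noise, except at ties. BDT's folk theorem for endogenous aspirations is built on ties, since each player aspires to exactly what she gets. Noise breaks this coincidence, and so does comparison with a group whose average payoff differs from her own. As the next two sections show, the two ways of breaking it have very different consequences.

² BDT also allow initial aspirations that are not of the form $Wv_0$. This adds to $a_t$ a term of order $(1-\delta)^t$. The term vanishes in the limit constructed in the appendix, so Theorems 1–3 are unaffected.

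## 3 The Individual Case – Blocking Coalitions

Suppose each player aspires to her own average payoff. No plan that is actually being followed can guarantee her more than that average, so nobody can be entrenched.

**Corollary 1** *If $\Phi(v)=v$, then $\mu$ lies in the reference core if and only if no coalition has a pure joint action that guarantees each member more than $u_i(\mu)$. If $\Phi(v)\ge v$ for all $v$, the reference core contains all these distributions.*

The first set is Aumann's (1961) α-core, with blocking restricted to pure actions. With small noise, then, every player gets at least her pure maximin payoff, and no pure outcome makes everyone better off. In the prisoner's dilemma the only pure outcome left is mutual cooperation. The exploited player blocks exploitation, and the pair blocks mutual defection.

The second statement shows that upward comparisons never sharpen this prediction. Higher aspirations are harder to secure, so fewer coalitions can block.

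The reference core can be empty. Let each of three players name one of the others. If $i$ and $i+1$ (mod 3) name each other, they get 3 and 2 respectively. Unmatched players get 0. Payoffs sum to at most 5, so some player $i+1$ averages less than 2. She and $i$ block unless $i$ averages 3. But that requires the two to be matched always, which would give her 2. In such games Theorem 1 still restricts play at almost all dates.

## 4 The Social Case – Entrenchment and Collective Action

**Inefficiency.** Consider a *reform game*. Each player votes yes or no. Payoffs are $v$ unless all vote yes, in which case everyone gains $\eta>0$.

**Corollary 2** *Fix $\Phi$ and $v$. For all small $\eta$, unanimous rejection of the reform lies in the reference core if and only if $\Phi(v)\ne v$. Hence the identity is the only reference map that keeps strictly Pareto-dominated pure outcomes out of the reference core of every game.*

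A player who aspires to less than she has is content to veto the reform. A player who aspires to more is not satisfied by a small reform, so it does not hold her.

**Exploitation.** Take the prisoner's dilemma with temptation, reward, punishment and sucker's payoffs of 5, 3, 1 and 0. If each player puts weight $1/2$ on the other, their common aspiration lies between 1 and 3, and it reaches 3 only under mutual cooperation. That outcome is then the entire reference core.

Now let each put weight $1/3$ on the other, and suppose Column exploits Row. Row aspires to $5/3$ and Column to $10/3$. No nonempty plan secures these levels, so exploitation is sustainable, with small noise or none. Row is dissatisfied, as BDT observed, and so the outcome is not a rest point. But mutual defection now dissatisfies her too. Under a rule that abandons cooperation slowly and defection quickly, she is exploited nearly all the time. Corollary 1 excluded this outcome when there were no comparisons.

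Large differences in wealth have a more sweeping effect.

**Corollary 3** *Let $\Phi(v)=Wv$. Suppose each player $i$ has an endowment $h_i$, and all possible values of $\pi_i-h_i$, for all players, lie in one interval $I$ of length $D$. Suppose $|h_i-(Wh)_i|>D$ for every $i$, and call $i$ rich if $h_i>(Wh)_i$. Then a distribution is sustainable if and only if every rich player uses a single action in it. In particular, every pure outcome is sustainable.*

*Moreover, for any rules satisfying Axioms 1–3 and any $\delta$, if $v_{i,0}-h_i\in I$ for all $i$, then a rich player who starts with a pure propensity keeps it forever.*

For any nondecomposable network of two or more players, the hypothesis holds once generic endowments are scaled up enough, and the wealthiest player is then rich. The folk theorem therefore returns even though both remedies are in force. BDT's uniqueness theorem for stochastic payoffs also fails here, because the rich never forget their initial actions.

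**Collective action.** Among equals, comparisons can do the opposite. Let $x_i=1$ if $i$ contributes and $x_i=0$ if she shirks, and let

$$u_i(x)=F(x)-cx_i .$$

Assume that $c>0$, that $F$ is strictly increasing, and that $F(\mathbf 1)-c>F(\mathbf 0)$. Let $\Delta_j(x)$ be the increase in $F$ caused by $j$'s contribution when the others act as in $x$. Let $\overline\Delta$ and $\underline\Delta$ be the largest and smallest of these marginal products. Aspirations are $\Phi_i(v)=\sum_j w_{ij}(v)v_j$, with continuous nonnegative weights that sum to one.

**Theorem 3** *Consider the collective action game just described.*

1. *Suppose every $s_i>0$, and for some $\beta>0$ we have $\Delta_j(x)\ge c\,w_{ij}(v)+\beta$ for all $i,j,x,v$. Then for any rules satisfying Axioms 1–3, and along any slow sequence, the expected number of shirkers per period has limit superior at most*
$$\frac{\overline\Delta}{\underline\Delta}\cdot\frac{\max_i s_i}{\beta}.$$
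2. *Suppose the weights are fixed and each $\Delta_j$ is smallest when all others contribute. Then the reference core consists of universal contribution alone if and only if $\Delta_j(\mathbf 1)>c\,w_{ij}$ for all $i$ and $j$. Otherwise it contains a continuum of distributions.*

Part 1 does not assume that play is steady. It holds from every initial state and for arbitrarily long horizons, so it also constrains every limiting distribution when $\delta$ is small.

In the linear game, $F(x)=r\sum_jx_j$, the condition is that every weight, including the weight on oneself, is below the marginal per capita return $r/c$. If a player weights $d$ people equally, this says $dr>c$. Each reference group must be large enough that it would gain from providing the good by itself, which is Schelling's (1978) criterion for a viable coalition. The network need not be connected.

Universal shirking is a rest point in BDT's deterministic model. Here it lies outside the reference core whatever the weights, because universal contribution secures the aspirations it generates and no plan of shirkers does.

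## 5 Conclusions

When aspirations adjust slowly and payoffs are slightly noisy, the steady patterns of play allowed by Axioms 1–3 are those in the reference core. The restriction is coalitional, although the agents neither communicate nor reason about one another. Social comparison changes which coalitions can be satisfied. It can reduce the prediction to a single outcome, or enlarge it to include every pure outcome.

The results have limits. We give no rate for how slow adjustment must be, and we do not cover action trembles. The rules that prove sufficiency are built for the purpose, so a particular parametric model may predict much less than the whole reference core. Sustainable patterns last for exponentially long periods, but we do not claim that each is a unique limiting distribution. Finally, Theorem 1 restricts long cycles without characterizing them.

## Appendix

We use two standard results. By the Poincaré recurrence theorem, in a two-sided stationary process an event that occurs at some date almost surely occurs at infinitely many positive and infinitely many negative dates. By Azuma's (1967) inequality, martingale differences with $|Y_j|\le k_j$ satisfy

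$$\Pr\Big(\Big|\sum_j Y_j\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2\sum_j k_j^2}\Big).$$

Freezing a slow variable by passing to a weak limit is a standard averaging device (see Kushner and Yin 2003). We prove what we need of it.

### Preliminaries

Fix the rules, and let $\underline p$ be the smallest positive probability in any grid.

**Lemma 1** *Fix a set $S$ of players and $T\ge1$. Let $\mathcal D$ be the event that each member of $S$ is dissatisfied at least once in periods $t,\dots,t+T-1$. Let $\mathcal O$ be the event that all of them have totally mixed propensities in period $t+T$. Given any history up to the start of period $t$,*

$$\Pr(\mathcal D\cap\mathcal O)\ge(\kappa\underline p)^{nT}\Pr(\mathcal D).$$

Proof: Fix a sequence $\omega$ of outcomes and shocks for the $T$ periods. It determines all aspirations and feedback, so $\mathcal D$ is a union of such sequences. Because players choose and revise independently, $\Pr(\omega)$ is the probability of the shocks times $\prod_i\lambda_i$. Here $\lambda_i$ is the probability that $i$, when presented with the public history $\omega$, chooses the actions it prescribes for her. It is a sum over her propensity paths. The probability of $\omega\cap\mathcal O$ has the same form, with the sums for $i\in S$ restricted to paths that end totally mixed.

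Suppose $i\in S$ is dissatisfied at date $t'$ of $\omega$. Let $\lambda_i'\ge\lambda_i$ be the probability that she chooses her prescribed actions through $t'$. Her next propensity vector is totally mixed with probability at least $\kappa$. In each remaining period she then chooses the prescribed action and keeps that vector with probability at least $\kappa\underline p$. Her restricted sum is therefore at least $(\kappa\underline p)^T\lambda'_i$. Multiply over $i\in S$ and sum over the sequences in $\mathcal D$. QED.

**The limit process.** Let $1_x$ be the point mass at $x$. Define $m_{t+1}=(1-\delta)m_t+\delta1_{x_t}$, starting from any distribution $m_0$. Let $d_t$ be the set of dissatisfied players, and let $Z_t=(p_t,x_t,\xi_t,d_t)$. This takes finitely many values. Give it an arbitrary fixed value for $t<0$.

Take a slow sequence, and draw $\tau$ uniformly from $\{0,\dots,H-1\}$, independently of play. The laws of $(a_\tau,m_\tau,(Z_{\tau+t})_{t\in\mathbb Z})$ are defined on a compact metric space, so they converge weakly along a subsequence. Write $(a,m,(Z_t))$ for the limit and $Q$ for its law.

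Replacing $\tau$ by $\tau+1$ changes its law by $1/H$ in total variation, and changes $(a_\tau,m_\tau)$ by an amount that vanishes uniformly. Hence $Q$ is invariant under shifting $(Z_t)$ with $(a,m)$ held fixed.

**Lemma 2** *Under $Q$, $a=\Phi(u(m))$ almost surely. For every twice continuously differentiable $\psi$ and every $t$,*

$$E_Q[\nabla\psi(m)\cdot(1_{x_t}-m)]=0.\tag{2}$$

Proof: Before the limit,

$$v_t-u(m_t)=(1-\delta)^t\,(v_0-u(m_0))+\sum_{l<t}\delta(1-\delta)^{t-1-l}\xi_l .$$

At $t=\tau$ the first term tends to zero in probability, since $\delta H\to\infty$. The second has mean zero and variance $O(\delta)$. Continuity of $\Phi$ gives the first claim.

Next, $\psi(m_{t+1})-\psi(m_t)=\delta\,\nabla\psi(m_t)\cdot(1_{x_t}-m_t)+O(\delta^2)$. Sum over $t<H$, divide by $\delta H$ and take expectations. The left side tends to zero, which gives (2) for $t=0$. Shift invariance gives it for all $t$. QED.

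**Lemma 3** *The following holds $Q$-almost surely on the event that every player has $s_i>0$ or $a_i\notin u_i(X)$. There is a plan $b$, carried out at every date, such that:*

*(i) every member has $g_i(b)\ge a_i+s_i$;*

*(ii) every proper extension $b'$ has a new member with $g_i(b')\le a_i+s_i$.*

Proof: We first establish three almost sure properties of the limit path.

*Property A. At every date, $x_t$ has positive probability under $p_t$. If $i\in d_t$, then $\pi_{i,t}\le a_i$. If $i\notin d_t$, then $\pi_{i,t}\ge a_i$, and a pure $p_{i,t}$ remains unchanged.*

At date 0 these conditions define a closed set that has probability one before the limit. They therefore hold under $Q$, and shift invariance extends them to all dates.

*Property B. Suppose the profile $p$ occurs at some date, $x$ has positive probability under $p$, and $\xi$ is a possible shock. Suppose each member of a set $S$ has $u_i(x)+\xi_i>a_i$. Then at some date $p$, $x$ and $\xi$ occur together, each $i\in S$ with $p_i(x_i)<1$ raises her weight on $x_i$, and nobody else changes.*

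Let $\mathcal G$ be the σ-field generated by $a$, $m$, $p_0$ and $(Z_t)_{t<0}$. Consider any event that depends on $(a,m)$ and finitely many $Z_t$. By recurrence, it occurs at some date if and only if it occurs at infinitely many negative dates, apart from a null set. So whether it ever occurs is $\mathcal G$-measurable, up to null sets.

Fix $p,x,\xi,S$. Let $B$ be the open event that $p_0=p$ and $u_i(x)+\xi_i>a_i$ for all $i\in S$. Let $B'$ be the event that $x$, $\xi$ and the stated revisions occur at date 0. Before the limit, Axioms 1 and 2 give $B'$ conditional probability at least $\zeta=p(x)\Pr(\xi)\kappa^n$ on $B$, given the history at $\tau$.

Multiply this inequality by any nonnegative continuous function of the variables generating $\mathcal G$ that vanishes off $B$. Taking expectations and passing to the limit shows that $Q(B'\mid\mathcal G)\ge\zeta$ on $B$.

Let $J$ be the event that $B\cap B'$ occurs at no date. Then

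$$0=Q(J\cap B\cap B')\ge\zeta\,Q(J\cap B).$$

By shift invariance, almost surely on $J$ the event $B$ occurs at no date. There are finitely many choices of $p,x,\xi,S$, so Property B follows.

*Property C. Let $U$ be the set of players who belong to some $d_t$. At some date all members of $U$ have totally mixed propensities.*

Fix $S$, and now let $J$ be the event that $U=S$ and there is no such date. It is $\mathcal G$-measurable up to null sets. The inequality of Lemma 1 passes to the limit in the same way as above. With $\mathcal D$ and $\mathcal O$ starting at date 0, we get

$$0=Q(J\cap\mathcal D\cap\mathcal O)\ge(\kappa\underline p)^{nT}Q(J\cap\mathcal D).$$

By recurrence, $Q(J\cap\mathcal D)\to Q(J)$ as $T\to\infty$. Hence $Q(J)=0$.

Now fix a path that has these properties and satisfies recurrence. Let $L$ be the complement of $U$.

*Step 1.* Let $i\in L$, let $p$ occur, and let $x$ have positive probability under $p$. Apply Property B with $S=\emptyset$ and $\xi_i=-s_i$. Since $i$ is never dissatisfied, Property A gives

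$$u_i(x)-s_i\ge a_i.\tag{3}$$

*Step 2.* For the same $i$ and $x$, inequality (3) and the hypothesis of the lemma give $u_i(x)>a_i$. Choose a shock with $\xi_i\ge0$, and apply Property B repeatedly with $S=\{i\}$. The outcome $x$ keeps positive probability, and the grid is finite. So some profile occurs in which $i$ is pure on $x_i$.

That profile occurs at arbitrarily early dates, and by Property A player $i$ never changes afterward. She therefore has this pure propensity at all dates. Let $b$ assign these actions to the players in $L$.

*Step 3.* Under the profile given by Property C, every outcome that carries out $b$ has positive probability. So (3) gives (i).

*Step 4.* Suppose (ii) fails for an extension $b'$ whose set of new members is $S\subseteq U$. Choose $x$ that carries out $b'$. Starting from the profile of Property C, apply Property B repeatedly with this $x$ and $S$. We obtain a date at which all members of $S$ are pure on their actions in $b'$.

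From then on, by induction and Property A, the plan $b'$ is carried out, each $i\in S$ receives more than $a_i$, and none of them is dissatisfied or changes. But by recurrence every member of $U$ is dissatisfied at arbitrarily late dates. This contradiction proves (ii). QED.

### Proof of Theorem 1

If the theorem fails, there is a slow sequence along which the stated event has probability below $1-\varepsilon$ at date $\tau$. Pass to a limit $Q$. The event is open, and Lemma 3 gives it $Q$-probability one. By weak convergence its probability tends to one along the subsequence, which is a contradiction. QED.

### Proof of Theorem 2

Let $\bar s$ be the smallest positive number of the form $u_i(x)-a_i^*$, or 1 if there is none. If $0<s_i<\bar s$ for all $i$, there are no ties, and a plan secures $a^*+s$ if and only if it secures $a^*$. So part 1 follows from part 2, which we now prove.

**Necessity.** Let $\mu$ be sustainable. Given $\varepsilon$, take the rules, the length $T$ and the slow sequence of Definition 1, and pass to a limit $Q$. Write $f=f_{0,T}$, so that $E_Q\|f-\mu\|_1\le\varepsilon$. Apply (2) with $\psi(m)=\frac12\|m-\mu\|_2^2$ and average over $t=0,\dots,T-1$. This gives

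$$E_Q\|m-\mu\|_2^2=E_Q[(m-\mu)\cdot(f-\mu)]\le\varepsilon .$$

Hence there is a sample point, outside the null sets of Lemmas 2 and 3, at which

$$\|f-\mu\|_1+\|m-\mu\|_2^2\le2\varepsilon .$$

As $\varepsilon\to0$, the aspirations $a=\Phi(u(m))$ at these points tend to $a^*$. Since there are no ties, for small $\varepsilon$ any player with $s_i=0$ has $a_i\notin u_i(X)$. Lemma 3 then gives a plan $b$ that satisfies (i) and (ii) at $a$ and is carried out by $f$. The outcomes that carry out $b$ have $\mu$-probability at least $1-2\varepsilon$.

There are finitely many plans, so one plan serves for a sequence $\varepsilon\to0$. It is carried out by $\mu$, and it satisfies (i) and (ii) at $a^*$. Without ties the inequalities are strict, so the plan is maximal for $a^*+s$.

**Sufficiency.** Let $\mu$ carry out a plan $b$ that is maximal for $a^*+s$. Let $L$ be its members and $U$ the other players. Extending $b$ cannot lower the guarantees of $L$, and there are no ties. So there is a closed box $\mathcal A$, with $a^*$ in its interior, such that for every $a\in\mathcal A$:

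(a) $g_i(b)-s_i>a_i$ for all $i\in L$;

(b) every proper extension $b'$ has a new member with $g_i(b')-s_i<a_i$.

Choose $\eta>0$ so that $\Phi(v)\in\mathcal A$ whenever $\|v-u(\mu)\|_\infty\le\eta$. It suffices to consider $\varepsilon$ with $6\varepsilon\max_{i,x}|u_i(x)|\le\eta/3$.

*Step 1: the rules.* Choose product distributions $q^1,\dots,q^R$ that carry out $b$, have totally mixed rational marginals for the players in $U$, and have an average within $\varepsilon$ of $\mu$ in $\|\cdot\|_1$. To do so, approximate $\mu$ by an average of point masses and perturb each one. If $\mu$ is a product distribution, take $R=1$.

Let $\gamma\in(0,1)$ be a lower bound on these marginal probabilities. Let $K$ be a large multiple of their denominators and of every $|X_i|$. Each player's grid consists of the pure vectors and the totally mixed vectors whose entries are multiples of $1/K$.

Divide time into phases of $M$ periods, which use $q^1,\dots,q^R$ in rotation. The *target* $q_i$ of a player in $U$ is her marginal in the current phase. For a player in $L$, let the target be uniform.

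After using action $k$, a player does nothing with probability $1/2$. She also does nothing if her payoff equals her aspiration, or if it is higher and $p_i(k)=1$. Otherwise she must raise $p_i(k)$ after a success and lower it after a disappointment. She uses the first of the following moves that is available:

1. Move to $q_i$, if this strictly changes $p_i(k)$ in the required direction.
2. Shift probability $1/K$ in the required direction between $k$ and the next action in a fixed cyclic order, if the result is totally mixed.
3. Move to the pure action $k$ after a success, or to a uniformly chosen other pure action after a disappointment.

Axioms 1–3 hold with $\kappa=1/2$. In particular, a disappointed player with a pure vector moves to her target with probability $1/2$, and one with a totally mixed vector keeps it with probability $1/2$.

Start with $v_0=u(\mu)$ and with $L$ pure on $b$. We first study an auxiliary process in which feedback is computed from the point of $\mathcal A$ nearest to $a_t$. It agrees with the true process until $a_t$ leaves $\mathcal A$. By (a), the players in $L$ follow $b$ forever in the auxiliary process.

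*Step 2: returns to the targets.* Let $S$ be the set of players in $U$ who are off target, and suppose it is nonempty. Each $i\in S$ has an action $y_i$ with $p_i(y_i)>q_i(y_i)\ge\gamma$. Extend $b$ by assigning these actions to $S$. By (b), there are a player $i\in S$ and an outcome $x$ carrying out the extension at which $i$'s worst shock dissatisfies her.

The players in $U\setminus S$ are on target, so $x$ has probability at least $\gamma^n$. Let $\rho$ be the smallest positive probability of a shock vector. With probability at least $\gamma^n\rho2^{-n}$, the outcome $x$ is played, $i$ draws her worst shock, and she alone revises. She then moves to her target, because $q_i(y_i)<p_i(y_i)$. If $S$ is empty, it stays empty with probability at least $2^{-n}$.

Thus, from any state, $n$ consecutive periods of one phase end with all of $U$ on target with probability at least

$$\zeta_0=(\gamma^n\rho2^{-n})^n .$$

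This bound does not depend on $K$ or $\delta$.

*Step 3: frequencies.* Choose an integer $G$ with $(1-\zeta_0)^G\le\varepsilon$, and condition on the history at the start of a phase. At any date at least $Gn$ periods into the phase, with probability at least $1-\varepsilon$ all of $U$ were on target at most $Gn$ periods earlier.

If $(Gn+1)/K<\gamma$, move 3 cannot have been used since then. Each propensity is therefore within $Gn/K$ of its target. For large $K$, the conditional law of the outcome at that date is within $3\varepsilon$ of the phase's distribution.

Take $M\ge Gn/\varepsilon$, so that the first $Gn$ periods of each phase add an error of at most $2\varepsilon$. Call a full rotation of $C=RM$ periods a *cycle*. Given the past, the expected frequencies in each cycle are within $6\varepsilon$ of $\mu$.

The deviations of cycle frequencies from their conditional means are bounded martingale differences. A sample of $T$ periods consists of whole cycles and at most $2C$ other periods. Hence

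$$E\|f_{t,T}-\mu\|_1\le6\varepsilon+O(T^{-1/2}),$$

uniformly in $t$ and $\delta$. Fix $T$ so that this is at most $7\varepsilon$.

*Step 4: aspirations stay in $\mathcal A$.* Let $\bar\pi_j$ be the average payoff vector in cycle $j$, and let $Y_j$ be its deviation from its conditional mean. By Step 3 that mean is within $\eta/3$ of $u(\mu)$ in every coordinate. Put $\theta=1-(1-\delta)^C\le C\delta$. Equation (1) gives

$$v_{(j+1)C}=(1-\theta)v_{jC}+\theta\,(\bar\pi_j+O(\delta)),$$

and so

$$\|v_{jC}-u(\mu)\|_\infty\le\frac\eta3+O(\delta)+\Big\|\sum_{l<j}\theta(1-\theta)^{j-1-l}Y_l\Big\|_\infty .$$

The squared weights in the last sum total at most $\theta$. By Azuma's inequality, the last term exceeds $\eta/3$ with probability at most $2ne^{-2\nu/\delta}$, for some $\nu>0$ that does not depend on $j$ or $\delta$.

Within a cycle, $v_t$ moves by $O(\delta)$. So for small $\delta$, the probability that $a_t$ leaves $\mathcal A$ before date $H+T$ is at most $2n(H+T)e^{-2\nu/\delta}$. This tends to zero uniformly over $H\le e^{\nu/\delta}$. The true process therefore satisfies the inequality of Definition 1 with $8\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ was arbitrary, $\mu$ is sustainable. QED.

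### Proof of Corollary 1

If $\mu$ carries out $b$, every member has $g_i(b)\le u_i(\mu)$. So when $\Phi(v)\ge v$, no nonempty plan carried out by $\mu$ secures $\Phi(u(\mu))$. Then $\mu$ lies in the reference core if and only if the empty plan is maximal, which means that no nonempty plan secures $\Phi(u(\mu))$. Both claims follow. QED.

### Proof of Corollary 2

Let $a=\Phi(v)$ and $L=\{i:a_i<v_i\}$. If $L$ is nonempty, the plan in which $L$ votes no secures $a$. Any extension gives a new member $v_j\le a_j$, so this plan is maximal.

If $L$ is empty and $a\ne v$, then $a_i\ge v_i+\eta$ for some $i$ and all small $\eta$. The plan in which everyone votes yes does not secure $a$. Every other nonempty plan guarantees its members only $v_j\le a_j$. So the empty plan is maximal.

If $a=v$, no nonempty plan of no-votes secures $a$, while unanimous approval does. Unanimous rejection then lies outside the reference core. The last claim of the corollary follows from these cases and Corollary 1. QED.

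### Proof of Corollary 3

If $v_j-h_j\in I$ for all $j$, then $a_i\in(Wh)_i+I$. This condition holds at $v=u(\mu)$ and is preserved by (1). Player $i$'s payoffs lie in $h_i+I$. So every possible payoff of a rich player is strictly above her aspiration, and every possible payoff of any other player is strictly below hers.

There are thus no ties, and a plan is maximal for $a^*+s$ exactly when its members are the rich. Part 2 of Theorem 2 gives the first claim, and Axiom 2 gives the second. QED.

### Proof of Theorem 3

**Proof of (1).** Let $z(x)$ be the number of shirkers and let $\ell(x)=F(\mathbf 1)-F(x)$. Extend $F$, $z$ and $\ell$ linearly to distributions. Then $\underline\Delta z\le\ell\le\overline\Delta z$. Put $\ell^*=\overline\Delta\max_is_i/\beta$.

Take any limit $Q$ of the slow sequence. At a sample point, evaluate the weights at $u(m)$ and define

$$V_i(x)=F(x)-c\sum_jw_{ij}x_j .$$

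By Lemma 2, $a_i=\sum_xm(x)V_i(x)$. Each contribution raises $V_i$ by at least $\beta$. Hence

$$a_i\ge F(m)-c,\qquad a_i\ge F(\mathbf 0),\qquad a_i\le F(\mathbf 1)-c-\beta z(m).\tag{4}$$

Let $b$ be the plan of Lemma 3. There are three cases.

Case (a): $b$ has a contributor $i$. Since $x_0$ carries out $b$,

$$F(x_0)-c\ge g_i(b)\ge a_i+s_i>F(m)-c .$$

So $\ell(x_0)<\ell(m)$.

Case (b): $b$ is nonempty and has no contributor. A member then has $F(\mathbf 0)=g_i(b)\ge a_i+s_i$, which contradicts (4).

Case (c): $b$ is empty. Apply (ii) to the plan in which everyone contributes. Some $i$ has $F(\mathbf 1)-c\le a_i+s_i$. By (4), $\beta z(m)\le s_i$, and so $\ell(m)\le\ell^*$.

Thus $\ell(m)>\ell^*$ implies $\ell(x_0)<\ell(m)$. Apply (2) with $\psi(m)=(\ell(m)-\ell^*)_+^3$ to get

$$E_Q\big[(\ell(m)-\ell^*)_+^2\,(\ell(x_0)-\ell(m))\big]=0 .$$

The integrand is negative where $\ell(m)>\ell^*$ and zero elsewhere. So $\ell(m)\le\ell^*$ almost surely. Applying (2) with $\psi=z$ now gives

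$$E_Qz(x_0)=E_Qz(m)\le\ell^*/\underline\Delta .$$

The left side is the limit, along the subsequence, of the expected number of shirkers per period. Every subsequence has a convergent subsequence, so the bound follows. QED.

**Proof of (2).** Under universal contribution every aspiration is $F(\mathbf 1)-c$. The plan in which everyone contributes guarantees exactly this amount. Every other nonempty plan has a member whose guarantee is strictly less: a contributor if there is one, and any member otherwise. So the empty plan is maximal, and universal contribution lies in the reference core.

Suppose $\Delta_j(\mathbf 1)>cw_{ij}$ for all $i,j$. Then the inequality in part 1 holds for some $\beta>0$. By Theorem 2, any $\mu$ in the reference core is sustainable under arbitrarily small positive noise. Part 1 then bounds $z(\mu)$ by an arbitrarily small number, so $z(\mu)=0$.

Suppose instead that $\Delta_j(\mathbf 1)\le cw_{ij}$ for some $i,j$. Let $j$ shirk with probability $\varepsilon$ while everyone else contributes. Player $i$'s aspiration is

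$$F(\mathbf 1)-c+\varepsilon\,(cw_{ij}-\Delta_j(\mathbf 1))\ge F(\mathbf 1)-c,$$

so the plan in which everyone contributes does not secure the aspirations. All aspirations tend to $F(\mathbf 1)-c$ as $\varepsilon\to0$, so for small $\varepsilon$ no other nonempty plan secures them either. All these distributions lie in the reference core. QED.
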